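# Asymptotically Efficient Markov Equilibria in Discrete-Time Breakthrough Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge2$ identical agents who split a perfectly divisible resource between a safe arm and a risky arm in search of a conclusive breakthrough. Time is discrete, there are no transfers, and the team's total allocation is observed exactly after each period. A single agent is assumed willing to experiment at some belief. We construct symmetric stationary Markov perfect equilibria, with the posterior belief as the only state variable, whose payoffs converge to the first best, uniformly in the prior, as the period length tends to zero. The symmetric Markov equilibrium of the continuous-time game, by contrast, is inefficient. With the payoffs of Keller, Rady and Cripps (2005), our equilibria are pure for every $n$. With the payoffs of Hu and Zou (2025), mixing between two allocations suffices for every $n$, while pure symmetric Markov equilibria can approach the first best if and only if $n\ge5$.

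**Keywords:** Strategic experimentation, Exponential bandit, Markov perfect equilibrium, Discrete time, Free riding, Team size.

**JEL Classification:** C73, D83, H41, O32.

## 1 Introduction

Agents who learn from one another's experiments would each like the others to pay for them. In the exponential bandit game of Keller et al. (2005), this has two consequences. In the unique symmetric Markov equilibrium, the team experiments too slowly, and it never experiments at a belief at which a single agent would quit. Hörner et al. (2022) trace much of the inefficiency in bandit games to the restriction to Markov strategies. With conclusive breakthroughs and binary actions, however, even history-dependent strategies leave the team at the single-agent cutoff.

Hu and Zou (2025) combine discrete time with a divisible resource. They find that experimentation then tapers off without ever ending. With hidden allocations their equilibrium is inefficient, and they turn to a contract that rewards the discoverer. We ask what their team can achieve with no contract if its total allocation, and hence the posterior belief, is made public.

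The absence of a last experiment removes the usual unraveling argument, so one may expect trigger strategies to help. Markov strategies face a harder task. They cannot identify a deviator or remember a deviation. Moreover, a deviator can return the belief to its intended path by supplying the missing effort himself. We show that they can nevertheless eliminate the inefficiency in the limit.

Our first result (Theorem 1) is that symmetric stationary Markov equilibria approach the first-best payoff, uniformly in the prior, as periods become short. Both the amount and the speed of experimentation become efficient. This holds for every team size, with the payoffs of either Keller et al. or Hu and Zou, provided that a single agent would experiment at some belief. In the former case the equilibria are pure. For conclusive breakthroughs and a divisible resource, therefore, the familiar inefficiency does not follow from symmetry and Markov perfection. It also depends on imposing them after passing to continuous time.

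Our second result (Theorem 2) identifies a critical team size. With Hu and Zou's payoffs, pure symmetric Markov equilibria can approach the first best if the team has at least five members. With two, three or four members, all such equilibria stop at a belief bounded away from the efficient cutoff. Small teams can approach efficiency with symmetric Markov strategies only by randomizing. In this sense a larger team is better placed to overcome free riding.

These are statements about what equilibrium can achieve. Our strategies are discontinuous in the belief, and they use exact observation of the total allocation.

Section 2 discusses earlier work. Section 3 sets up the game and transforms it. Section 4 presents the efficiency theorem, and Section 5 the critical team size. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Literature

The study of Markov equilibria in continuous-time bandit games begins with Bolton and Harris (1999). For conclusive breakthroughs, Keller et al. (2005) show that all stationary Markov equilibria are inefficient. Their asymmetric equilibria with infinitely many switches generate nearly the efficient amount of experimentation, but at an inefficient rate. Bonatti and Hörner (2011) analyze the continuous-time counterpart of Hu and Zou's payoffs, and find that observing effort increases delay in the symmetric Markov equilibrium.

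The closest result is Theorem 1 of Hörner et al. (2022). They characterize the best perfect Bayesian equilibrium payoff in discrete-time games with binary actions as periods shrink. With conclusive news it is the payoff from full experimentation down to the single-agent cutoff. We allow a divisible resource, use a much narrower class of strategies, and reach the first best. Other routes past free riding use private payoffs (Heidhues et al. (2015); Renault et al. (2025)) or transfers (Cvitanić and Georgiadis (2016); Hu and Zou (2025)).

Our construction borrows from work on dynamic contribution games. Marx and Matthews (2000), Lockwood and Thomas (2002) and Matthews (2013) sustain contributions by an unending sequence of shrinking steps, enforced by history-dependent punishments. Organizing Markov play around contribution goals also goes back to Marx and Matthews (2000). Battaglini et al. (2014) show that, with irreversible contributions, Markov steady states approach the efficient level as agents become patient. Reaching the efficient level is not enough here. Capacity shrinks with the period length, so efficiency requires full effort in almost every period until the cutoff is near. What is new is the Markov enforcement of that pace, and the exact condition under which pure strategies can provide it. Our randomized punishment is a variant of the volunteer's dilemma (Diekmann (1985)).

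## 3 The Basic Model

There are $n\ge2$ players. Periods have length $\Delta$, and the discount factor is $\delta=e^{-r\Delta}$ with $r>0$. In each period, player $i$ allocates $a_i\in[0,1]$ to the risky arm. The arm is either good for everyone or bad for everyone. A bad arm never yields a breakthrough. A good arm yields one with probability $1-e^{-h\sum_i a_i}$, where $h=\lambda\Delta$ and $\lambda>0$.

A breakthrough is public and gives every player the present value $\gamma>1$ from the next period on. The safe arm has present value 1. The total $\sum_i a_i$ is announced after each period, so the probability $\pi\in(0,1)$ that the arm is good is a common belief. It does not matter whether individual allocations are observed.

We consider two specifications of the expected current payoff before a breakthrough.

- **Model HZ** (Hu and Zou (2025)): the payoff is $(1-\delta)(1-a_i)$. The risky arm yields nothing while it is being tested.
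- **Model KRC** (Keller et al. (2005), discretized as in Hörner et al. (2022)): the payoff is $(1-\delta)(1-a_i+a_i\pi\gamma)$. A good arm pays its user while it is being tested.

Set $\sigma=1$ in Model HZ and $\sigma=1-\gamma$ in Model KRC, and let $\beta_0=\lambda(\gamma-1)/r$. We maintain the following assumption throughout.

**Assumption 1** $\beta_0>\sigma$.

It says that, with short periods, a single agent would experiment at some belief. It holds automatically in Model KRC.

**Definition 1** *A **symmetric Markov equilibrium** is a Borel map from beliefs to distributions on $[0,1]$ such that, starting from any belief, following the map is optimal among all strategies when the other players follow it independently. It is **pure** if every distribution is degenerate.*

### 3.1 The cooperative benchmark

We use the state $x=\ln\frac{1-\pi}{\pi}$ and call $s_i=ha_i\in[0,h]$ player $i$'s *effort*. Without a breakthrough, Bayes' rule moves the state from $x$ to $x+\sum_i s_i$. Define

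$$c(x)=1+\sigma e^{-x},\qquad b(x)=\beta e^{-x},\qquad \beta=\frac{\delta h(\gamma-1)}{1-\delta},\qquad \theta=\frac{n-1}{n}. \tag{1}$$

The functions $c$ and $b$ will be the private cost and the per-person benefit of effort. Note that $\beta<\beta_0$ and $\beta=\beta_0-O(\Delta)$. For $j\in\{1,n\}$, let $x_j^*=\ln(j\beta_0-\sigma)$, and let $\pi_j^*$ be the corresponding belief. These are the single-agent and team cutoffs, with $\pi_n^*<\pi_1^*$.

In continuous time, full experimentation down to a belief $\hat\pi$, with state $\hat x$, gives each player

$$V(\pi;\hat\pi)=1+(1-\pi)\frac r\lambda\int_x^{\max\{x,\hat x\}}e^{-r(y-x)/(n\lambda)}\Big(\beta_0e^{-y}-\frac{c(y)}n\Big)dy. \tag{2}$$

The average payoff from any other plan has the same form, with $(y-x)/(n\lambda)$ replaced by the weakly longer time taken to reach $y$. The bracket is positive exactly when $y<x_n^*$. Hence the first best is $V^*=V(\cdot\,;\pi_n^*)$. A continuous-time planner can imitate any discrete-time plan, so $V^*$ bounds the average payoff for every $\Delta$.

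### 3.2 Basic properties of Markov equilibria

Let $v(\pi)$ be the payoff from a symmetric Markov strategy, and put

$$W(x)=\frac h{1-\delta}\cdot\frac{v(\pi)-1}{1-\pi},\qquad \Psi=\delta W-b,\qquad \Phi_x(y)=\Psi(y)-c(x)y. \tag{3}$$

**Lemma 1** *If $Y$ denotes the state that follows $x$, then*

$$W(x)=b(x)+\mathbb E\big[\Psi(Y)-c(x)(Y-x)/n\big]. \tag{4}$$

*The strategy is an equilibrium if and only if, at every $x$, it is concentrated on efforts $s\in[0,h]$ that maximize $\mathbb E\,\Phi_x(x+S+s)$, where $S$ is the others' total effort.*

**Proof.** Suppose a player allocates $a=s/h$ and the state moves to $y$, with belief $\pi'$. His payoff in excess of 1 is

$$-(1-\delta)a(1-\pi)c(x)+\delta(\gamma-1)\pi(1-e^{x-y})+\delta\frac{1-\pi}{1-\pi'}\big(v(\pi')-1\big).$$

In the units of (3), this equals $b(x)-b(y)-c(x)s+\delta W(y)$. Symmetry gives (4). Substituting $s=y-x-S$ and applying the one-stage deviation principle, which is valid because the original payoffs are bounded, gives the second claim. ■

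For a pure strategy with effort $s(x)$, write $T(x)=x+ns(x)$ and $m(x)=x+(n-1)s(x)$. We say that $x$ is *sent to* $T(x)$. Equilibrium requires $T(x)$ to maximize $\Phi_x$ on $[m(x),m(x)+h]$, and (4) becomes

$$\Psi(T(x))-\Psi(x)=c(x)s(x)+(1-\delta)W(x). \tag{5}$$

## 4 Strategic Experimentation

**Theorem 1** *Let $n\ge2$, $\hat\pi\in[\pi_n^*,\pi_1^*]$ and $\varepsilon>0$. In either model, for all sufficiently small $\Delta$, there is a symmetric Markov equilibrium whose payoff satisfies*

$$\sup_{\pi\in(0,1)}\big|v(\pi)-V(\pi;\hat\pi)\big|<\varepsilon .$$

*In particular, the first best $V^*$ is a uniform limit of such payoffs. The equilibrium can be chosen as follows.*

*(i) In Model KRC, it is pure.*

*(ii) In Model HZ, it uses at most two allocations at each belief. Absent deviations, randomization ends within a number of periods that is bounded independently of $\Delta$ and the prior.*

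*(iii) In Model HZ with $n\ge5$, it is pure.*

**Proof.** See Appendix. ■

The construction has three parts.

1. *Milestones.* We mark a sequence of beliefs, one period of full effort apart. Close to the cutoff, the steps shrink geometrically, so there is no last step. At each milestone the players move to the next.
2. *Delay.* A player who shirks leaves the team just short of a milestone. The strategy then prescribes a detour that puts the team behind schedule.
3. *Enforcement of the detour.* The detour is arranged so that nobody wants to shorten it, or to shirk along it.

To see the trade-off, measure effort in units of one player's share of a step, and payoffs in units of the cost of that share. A shortfall $y$ that is later shared equally saves the deviator $\theta y$. Write $\theta q$ for the cost of one period's delay. Deterrence then requires a delay of $y/q$ periods, which is long near the efficient cutoff, where $q$ is small.

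In Model KRC the team closes the gap along a ladder whose rungs are about $q$ apart. This yields just enough delay. It is also the slowest pace at which no player wants to climb an extra rung alone. To first order, it is the pace given by the indifference condition of the continuous-time symmetric equilibrium. Free riding thus survives, but only as a brief punishment.

This also explains why the continuous-time argument against efficiency does not apply. That argument evaluates a player's effort using the derivative of the value function. Our value functions converge uniformly, but they have teeth of width and height of order $\Delta$. Their slopes do not converge to the slope of the limit.

## 5 The Critical Team Size

The ladder leaves players indifferent to first order, so second-order terms decide whether it works. In Model KRC, $c$ is increasing. A player who is already on the ladder finds effort dearer than he did one period earlier, and is content to wait. In Model HZ, $c$ is decreasing, and he would rather finish alone. Randomization stops him, because simultaneous attempts to finish overshoot the milestone. Pure strategies face the restriction in part (i) of the next lemma.

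**Lemma 2** *Consider a pure symmetric Markov equilibrium of Model HZ.*

*(i) If $m(x)\le y<T(x)$, then $T(y)\ge T(x)$.*

*(ii) $s(x)\le b(x)$ for all $x$.*

*(iii) If $\varepsilon\ge0$ and $nb\le(1+\varepsilon)c$ on $[x,\infty)$, then*

$$0\le W(x)\le\varepsilon\, c(x)\sum_{t\ge0}\delta^t s(T^t(x)). \tag{6}$$

**Proof.** (i) Suppose $T(y)<T(x)$. Then a player can reach both points from either state. Optimality at $x$ and at $y$ gives

$$c(x)\big(T(x)-T(y)\big)\le\Psi(T(x))-\Psi(T(y))\le c(y)\big(T(x)-T(y)\big).$$

This is impossible, because $y>x$ and $c$ is strictly decreasing.

(ii) Playing safe guarantees $W\ge0$. Future benefits sum to at most $b$, so $\Psi\le0$. Hence (4) gives $c(x)s(x)\le b(x)$, and $c\ge1$.

(iii) The current payoff at $y\ge x$ is $b(y)-b(T(y))-c(y)s(y)$. This is at most $(nb(y)-c(y))s(y)\le\varepsilon c(x)s(y)$. ■

For two players the efficient cutoff in Model HZ is $\frac12\pi_1^*$. Lemma 2 already rules it out.

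**Proposition 1** *In Model HZ with $n=2$ and any $\Delta$, no pure symmetric Markov equilibrium experiments at a belief $\pi\le\frac34\pi_1^*$.*

**Proof.** On this range of beliefs $b/c=\beta\pi$, so (6) holds with some $\varepsilon<1/2$. Let $\bar s$ be the supremum of effort on the range. Take $x$ in it with $s(x)>0$, and let $y=m(x)$. If $s(y)>s(x)$, replace $x$ by $y$ and repeat. By Lemma 2(ii) this process ends, and it only raises $s(x)$. So suppose $s(y)\le s(x)$.

By Lemma 2(i), $s(y)\ge s(x)/2$. A player at $y$ can therefore reach $T(x)$ with effort at most $s(x)/2$. Optimality at $x$ gives $\Psi(T(x))\ge\Psi(y)+c(y)s(x)$. Hence

$$W(y)\ge b(y)+\Psi(T(x))-\tfrac12c(y)s(x)\ge\delta W(y)+\tfrac12c(y)s(x).$$

With (6), this gives $s(x)\le2\varepsilon\bar s$. Thus $\bar s\le 2\varepsilon\bar s$, and $\bar s=0$. ■

A larger team has another option. It can punish a shortfall by leaping past the milestone, so far that no single player can stop on it, and then moving slowly. But the leap is itself a joint effort that must be enforced by a further leap, and so on. The question is whether these nested punishments can be brought to an end. Theorem 1(iii) shows that they can when $n\ge5$. The next theorem shows that no arrangement works for smaller teams.

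**Theorem 2** *In Model HZ with $n\in\{2,3,4\}$, there is $\underline\pi>\pi_n^*$ such that, for all sufficiently small $\Delta$, no pure symmetric Markov equilibrium experiments at a belief $\pi\le\underline\pi$.*

**Proof.** See Appendix. ■

**Corollary 1** *In Model HZ, fix any prior in $(\pi_n^*,1)$. The first-best payoff is a limit of pure symmetric Markov equilibrium payoffs as $\Delta\to0$ if and only if $n\ge5$.*

**Proof.** Sufficiency is Theorem 1(iii). For $n\le4$, fix $\pi'\in(\pi_n^*,\underline\pi)$. For small $\Delta$, experimentation never carries the belief below $\pi'$. The argument following (2) gives $v(\pi)\le V(\pi;\pi')<V^*(\pi)$. ■

The number five comes from a quadratic. The proof of Theorem 2 bounds from below the cost $f$ of working off one unit of outstanding punishment. Working it off creates new punishments, which improves the bound from $f$ to $(n-1)/(n-1-f)$. This map has a real fixed point if and only if $(n-1)(n-5)\ge0$. For smaller teams the bound escalates until the punishments can never be completed.

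## 6 Conclusion

In a breakthrough bandit game with a divisible resource and frequent decisions, announcing the total allocation is enough to make nearly efficient experimentation an equilibrium. The team needs no transfers, no record of who contributed, and no memory beyond the posterior belief. The continuous-time symmetric equilibrium therefore does not describe all limits of discrete-time symmetric Markov equilibria. Using it as a prediction amounts to a further selection.

Several questions remain. Our construction needs the belief to land exactly on a milestone, and we make no claim about noisy observation or inconclusive news. Theorem 2 leaves open what small teams can achieve with pure asymmetric strategies, and it does not identify their best pure symmetric payoff.

## 7 Appendix

We begin with a combinatorial lemma, needed only for Theorem 1(iii). We call the map it provides *block $j$*.

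**Lemma 3** *For each integer $j\ge1$ there are an integer $L_j\ge0$ and a map $T:[-j,L_j)\to\{0,\dots,L_j\}$ with $T(t)>t$, constant on $[-j,0)$ and between consecutive integers, with the following properties. Let $M(t)$ be the number of iterations that take $t$ to $L_j$. Put $\Lambda(t)=t+M(t)$, $M_j=M(0)$ and $S_j=L_j-M_j$.*

*(a) $M=M_j+j$ on $[-j,0)$.*

*(b) If $u$ is $0$ or a value of $T$, then $\Lambda\ge\Lambda(u)$ on $[u,L_j]$. If also $u<L_j$, each $t\in(u,u+1)$ has $T(t)=T(u)$ or $M(t)>M(u)$.*

*(c) If $u=T(x)$ and $u-(u-x)/5\le t<u$, then $\Lambda(t)\ge\Lambda(u)+1/5$.*

*(d) $M_j\le j-1$. If $j\ge2$ and $i=\lfloor j/4\rfloor+1$, then $i+j+S_i\le5\lfloor j/2\rfloor-1$ and $S_j\le5j-8$.*

**Proof.** For $j=1$, take $L_1=0$ and $T=0$. For $j\ge2$, let $i=\lfloor j/4\rfloor+1$ and $l=\lfloor j/2\rfloor$. Both are smaller than $j$, so we may argue by induction. Put

$$A=i+L_i,\qquad F=A+j-l-M_i,\qquad Z=F+l=i+j+S_i,\qquad L_j=Z+L_l .$$

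Here $F>A$, because $M_i\le j/4$. Define $T$ as follows:

- $T=i$ on $[-j,0)$, and $T(0)=Z$;
- on $(0,A)$, use block $i$ translated by $i$;
- on $[A,F)$, let $T(t)=\lfloor t\rfloor+1$;
- on $[F,L_j)$, use block $l$ translated by $Z$.

For (d), we have $M_j=1+M_l\le j-1$ and $S_j=Z-1+S_l$. If $j\in\{2,3\}$, then $i=l=1$, $Z=j+1\le4$ and $S_j=j\le5j-8$. If $j\ge4$, then $i,l\ge2$. Hence $Z\le6i+j-8\le5l-1$, as one checks for each residue of $j$ modulo 4, and $S_j\le10l-10\le5j-8$.

For (a), $M(F)=M_l+l$, so $M(i)=M_i+(F-A)+M(F)=M_l+j$.

For (b), note that $\Lambda\ge\Lambda(F)$ on $[A,L_j]$, with equality at $Z$ and at the integers $u\in[A,F]$. For these integers, $T$ is constant on $[u,u+1)$. Together with (b) for the smaller blocks, this covers every value of $T$. For $u=0$, use $M=M(i)+i>M_j$ on $(0,i)$ and $\Lambda(i)>\Lambda(0)$.

For (c), if $x<0$, then $t\ge(4i-j)/5\ge1/5$ and $\Lambda(t)-\Lambda(i)=t$. If $x=0$, then $Z-t\le l-1/5$ by (d), and $\Lambda(t)-\Lambda(Z)=l-(Z-t)$. If $x\in[A,F)$, the difference is at least $4/5$. The remaining cases are inherited from the smaller blocks. ■

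### Proof of Theorem 1

Fix $\bar x\in(x_1^*,x_n^*)$ and $\kappa>0$ with $\bar x-2/\kappa>x_1^*$. Constants, including those in $O(\cdot)$, may depend on these choices and on the primitives. They do not depend on $\Delta$, the state or the milestone. Throughout, $\Delta$ is sufficiently small.

**Step 1: Milestones.** Define

$$s_k=h\min\{1,\kappa(\bar x-x_k)\},\qquad x_{k+1}=x_k+ns_k .$$

In Model HZ, let $k$ range over all integers, with $x_k=\bar x-1/\kappa+knh$ for $k\le0$. In Model KRC, let $k\ge0$, with $x_0=\ln(\gamma-1)+2h$. Then $x_k\uparrow\bar x$ and $1-n\kappa h\le s_{k+1}/s_k\le1$. Each $x_k$ is sent to $x_{k+1}$.

At states $x\ge\bar x$, effort is zero. This is optimal, since $\Phi_x'(y)=b(y)-c(x)<0$ for $y\ge x$.

There is a constant $\zeta>0$ such that

$$\zeta(1+e^{-x_k})s_k\le(1-\delta)W(x_k)\le\big(nb(x_k)-c(x_k)\big)s_k. \tag{7}$$

Indeed, the current payoff at $x_j$ lies between $(nb(x_{j+1})-c(x_j))s_j$ and $(nb(x_j)-c(x_j))s_j$. The latter is positive and decreasing in $j$, which gives the upper bound. The former is at least a positive constant times $(1+e^{-x_j})s_j$, because $\bar x<x_n^*$. This last quantity loses at most a fraction $O(\Delta)$ per period, which gives the lower bound.

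Define *stage* $k$ as $I_k=[x_k-s_{k-1},\,x_{k+1}-s_k)$. Its *guard zone* is $[x_k-s_{k-1},x_k)$. A state in $I_k$ is *direct* if it is sent to $x_{k+1}$. States in the guard zone will never be direct. Except in Step 7, all other states in $I_k$ will be.

Each rule below leads to a milestone within a bounded number of periods. The values that we compute recursively from (4) are therefore the true payoffs.

In Model HZ, call every stage *regular*. In Model KRC, fix $c_1$ with $0<c_1<\min\{\zeta/2,c(x_1^*)\}$, and call stage $k$ regular if $c(x_k)\ge c_1$. Within distance $O(h)$ of a regular stage, $b/c$ and $c'/c$ are bounded.

**Step 2: Local coordinates.** In a regular stage, write states as $x=x_k+s_{k-1}t$. Put $\bar c=c(x_k)$ and $\nu=s_k/s_{k-1}=1-O(\Delta)$. The stage becomes $[-1,(n-1)\nu)$, and the next milestone is $n\nu$. Define

$$q=\frac{\delta(1-\delta)W(x_k)}{\theta\bar c\,s_{k-1}},\qquad R(t)=\frac1\theta\Big[\frac tn-\frac{\Psi(x_k+s_{k-1}t)-\Psi(x_k)}{\bar c\,s_{k-1}}\Big].$$

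By (7), $q$ is bounded above and bounded away from zero. A player at $x$ minimizes the expectation of the loss

$$D_x(t):=\frac{\Phi_x(x_k)-\Phi_x(x_k+s_{k-1}t)}{\theta\bar c\,s_{k-1}}=\chi(x)t+R(t),\qquad \chi(x)=\frac{c(x)/\bar c-1/n}{\theta}.$$

For $x$ within $O(h)$ of $x_k$, we have $\chi(x)=1+O(\Delta)$. If $\tau$ is the state that follows $t$, rearranging (4) gives

$$R(t)=q+\delta\,\mathbb E R(\tau)+\rho(t,\mathbb E\tau), \tag{8}$$

where, with $x=x_k+s_{k-1}t$,

$$\theta\rho(t,u)=(1-\delta)\Big[\frac tn+\frac{b(x)-b(x_k)}{\bar c\,s_{k-1}}\Big]+\delta\Big(\frac{c(x)}{\bar c}-1\Big)\frac{u-t}n .$$

On bounded sets, $\rho$ and its first derivatives are $O(\Delta)$. Two consequences will be used repeatedly. First, $R'=O(\Delta)$ on any interval that is sent to a single point. Second, since $R(0)=0$ and $0$ is direct, $R(n\nu)=-q+O(\Delta)$, and $R=O(\Delta)$ at all direct states.

**Step 3: Distant deviations.** For every regular stage $k$ we shall verify, without using the present step, the condition

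$$D_x\ge0\ \text{ on } I_k,\quad\text{for all } x\in[x_{k-1},\,x_k-s_{k-1}). \tag{C}$$

Here we derive its consequences. Let stage $k+1$ be regular, let $x\in I_k$, and let $y\le x+nh$ lie beyond $I_{k+1}$. We claim that $\Phi_x(y)\le\Phi_x(x_{k+1})$.

If $s_{k+1}=h$, there is no such $y$. Otherwise $x>\bar x-2/\kappa$, so $c(x)-b(x)\ge\zeta'$ for a constant $\zeta'>0$. By (5) and (7),

$$\Phi_x(x_j)-\Phi_x(x_{j+1})\ge n\big(c(x)-b(x_j)\big)s_j\ge n\zeta's_j\qquad(j\ge k+1).$$

If $y\in I_{j+1}$, condition (C) for a player at $x_j$ therefore gives

$$\Phi_x(y)\le\Phi_x(x_{j+1})+O(\Delta)s_j\le\Phi_x(x_j)\le\Phi_x(x_{k+1}).$$

If $y\ge\bar x$, then $\Phi_x(y)\le\Phi_x(\bar x)=\lim_j\Phi_x(x_j)$. This proves the claim.

The claim and (C) show that no deviation is profitable at a direct state sent to a regular milestone. Now let $x$ be any state in a regular stage $k$. Combining the claim, (C) for a player at $x_k$, and $D_x(n\nu)=n-q+O(\Delta)$, we obtain

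$$D_x\ge n-q-O(\Delta)\quad\text{at every state beyond } I_k \text{ that can follow } x. \tag{9}$$

In each regular stage it remains to specify the rule, verify (C), and check the states that are not direct.

**Step 4: Regular stages with $q\ge15/14$, in either model.** Send the whole guard zone to $0$. By (8), $D_x(t)=t+q+O(\Delta)>0$ on it. On the rest of the stage, $D_x$ increases from $D_x(0)=0$. Thus (C) holds, and no deviation within the stage is profitable.

From the guard zone, a deviator can leave the stage only if $s_k<h$. In that case $b(x_k)/\bar c$ is bounded away from 1 from below. By (7), $n-q$ then exceeds a positive constant, and (9) applies.

In Steps 5–7, we treat the regular stages with $q<15/14$.

**Step 5: Model KRC.** *Regular stages.* Let $\hat\chi=\chi(x_k-s_{k-1})$ and $\hat D(t)=\hat\chi t+R(t)$. We construct rungs $0=u_0>u_1>\cdots$ with $\hat D(u_j)=0$. Given $u_j$, send the states immediately below it to $u_j$. On these states, (8) gives

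$$\hat D(t)=q-(u_j-t)+O(\Delta),\qquad \hat D'(t)=1+O(\Delta).$$

Extend this piece down to and including the point $u_{j+1}$ where $\hat D$ vanishes, or down to $-1$ if that comes first. Complete pieces have length $q+O(\Delta)$, so boundedly many cover the guard zone. By construction, $\hat D\ge0$ on the stage.

Since $c$ is increasing, the players in (C) have $\chi(x)<\hat\chi$. Hence $D_x\ge\hat D\ge0$ on the guard zone. On the direct states $D_x$ increases from zero, so (C) holds.

A player in the guard zone has $\chi(x)\ge\hat\chi$. If he is sent to $u_j$, then for $t>u_j$ in the stage,

$$D_x(t)-D_x(u_j)=\hat D(t)+(\chi(x)-\hat\chi)(t-u_j)\ge0 .$$

Leaving the stage is unprofitable by (9), since $D_x(u_j)=O(\Delta)$. Shirking lowers the state by at most $q/n+O(\Delta)$, and so raises the loss by at least $\theta q-O(\Delta)$.

*The remaining states.* Let $x^\circ=\ln(\gamma-1)$. Then $c(x)=1-e^{x^\circ-x}$ is concave and vanishes at $x^\circ$. Also $(1-\delta)b=\delta h(1-c)$, so (4) becomes

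$$\Psi(x)=\delta\big[\Psi(T(x))+c(x)(h-s(x))-h\big]. \tag{10}$$

For each $k\ge1$ with $c(x_k)<c_1$, send all of $[x_{k-1},x_k)$ to $x_k$. In this range $s_j=h$. For $y\in[x_j,x_{j+1})$ sent to $x_{j+1}$, (10) gives

$$\Psi(y)-\Psi(x_j)=\delta c(y)(y-x_j)/n. \tag{11}$$

Thus $\Psi$ increases on $[x_{k-1},x_k)$. By (4), it jumps up at $x_k$ by $\delta(1-\delta)W(x_k)\ge c_1h$. Shirking at $x\in[x_{k-1},x_k)$ saves less than this.

Extra effort at $x$ leads to a direct state $y\le x+nh$. Since $x-x^\circ\ge2h$, we have $y-x^\circ\le n(x-x^\circ)$. Concavity gives $c(y)\le nc(x)$, so by (11) the deviation is unprofitable.

Finally, prescribe full effort at every $x<x_0$. By (10), $\Psi(x)=\delta[\Psi(x+nh)-h]$ for $x\le x_0$. Hence $\Psi$ is nondecreasing on $(-\infty,x_1]$, and it jumps by at least $\delta c_1h$ at $x_0$. Full effort is therefore optimal when $c(x)\le0$.

Otherwise $x=x^\circ+\xi h$ with $0<\xi<2$, so $c(x)\le\xi h$ and $T(x)\in(x_0,x_1)$. Shirking to a state below $x_0$ forfeits the jump and saves at most $2h^2$. For shirking to $y\ge x_0$, (11) shows that the average slope of $\Psi$ on $[y,T(x)]$ is

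$$\frac{y+T(x)-x^\circ-x_0}{n}+O(h^2)\ \ge\ \frac{(2\xi+2n-3)h}{n}-O(h^2)\ \ge\ \xi h+\frac hn-O(h^2).$$

This exceeds $c(x)$. The strategy is thus an equilibrium.

**Step 6: Model HZ with randomization.** Put $\omega=q/5$, $y_0=0$ and $y_1=4\omega$. For $j\ge1$, define $P_j$, $p_j$ and $y_{j+1}$ by

$$P_j=(1-p_j)^{n-1}=\frac{y_j}{y_j+\omega},\qquad y_{j+1}=y_j+4\omega-p_jy_j .$$

Then $P_j\ge4/5$ and $p_jy_j\le(1-P_j)y_j<\omega$, so $y_{j+1}-y_j>3\omega$. Let $J$ be the last index with $y_J\le1-2\omega/3$. It is bounded, and $J\ge1$ because $q<15/14$. Divide the guard zone into $B_j=[-y_{j+1},-y_j)$ for $j<J$, and $B_J=[-1,-y_J)$.

Send $B_0$ to $0$. At $t\in B_j$ with $j\ge1$, each player supplies the base amount $(-y_j-t)/n$. With a probability $p$ determined below, he also *volunteers* an extra $y_j$. His total is at most 1 in local units, so it is feasible. With $N$ volunteers, the next state is $(N-1)y_j$. This state is direct when $N\ge1$.

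We show by induction that $p$ can be chosen to make players indifferent, with

$$R=y_{j+1}+\omega+O(\Delta)\quad\text{and}\quad R'=O(\Delta)\quad\text{on } B_j. \tag{12}$$

For $j=0$ this follows from (8). For $j\ge1$, a player who adds $u$ to his base amount has, up to a constant, the expected loss

$$G(u)=\chi(x)u+\mathbb E R\big((N'-1)y_j+u\big),\qquad N'\sim\text{Binomial}(n-1,p).$$

Since $-y_j\in B_{j-1}$, the difference $G(y_j)-G(0)$ is a polynomial in $p$ whose coefficients are within $O(\Delta)$ of those of $y_j-(1-p)^{n-1}(y_j+\omega)$. The root $p_j$ of the latter is bounded away from 0 and 1, and the derivative there is bounded away from zero. So the former has a root $p=p_j+O(\Delta)$. This root depends on $t$ only through $\chi$, so $dp/dt=O(\Delta)$. Now (8) gives $R'=O(\Delta)$ and

$$R=q+(1-p_j)^n(y_j+\omega)+O(\Delta)=y_{j+1}+\omega+O(\Delta).$$

By (12) and the choice of $J$, $D_x\ge\omega/3-O(\Delta)$ on the guard zone. Hence (C) holds. It remains to compare other values of $u$ with $G(0)=G(y_j)=y_j+O(\Delta)$.

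*Case $u>y_j$.* For each $N'$, the next state moves up from $N'y_j$, where the loss is at most $n-1-2\omega/3+O(\Delta)$. The loss increases across the direct states. Beyond them it is at least $n-1-\omega/3-O(\Delta)$, by (9) and $q<1+\omega/3$.

*Case $0<u<y_j$.* Here $u-y_j\in B_i$ for some $i<j$. If $i=j-1$, then $G$ has slope $1+O(\Delta)$ on $[0,u]$. If $i<j-1$, then

$$G(u)\ge y_j-y_{i+1}+P_j(y_{i+1}+\omega)-O(\Delta)=y_j+\frac{\omega(y_j-y_{i+1})}{y_j+\omega}-O(\Delta)>G(0).$$

*Case $u<0$.* Let $g=y_{j+1}-y_j>3\omega$. Then $|u|\le(g+2\omega/3)/2$. If $N'=0$, the next state lies in $B_j$. Otherwise it lies in the stage, where $R\ge-O(\Delta)$. Hence

$$G(u)\ge-\frac g2-\frac\omega3+P_j(y_j+\omega+g)-O(\Delta)\ge y_j+\frac{3g}{10}-\frac\omega3-O(\Delta)>G(0).$$

The strategy is therefore an equilibrium, and it has the properties stated in part (ii).

**Step 7: Model HZ with pure strategies and $n\ge5$.** Let $j=\lfloor1/q+1/4\rfloor+1$, which is bounded and at least 2. Put

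$$i=\lfloor j/4\rfloor+1,\qquad A=i+L_i,\qquad F=A+j-1-M_i .$$

If $j=2$, then $F=2$. If $j\ge3$, then $F\le5j/2-2$ by Lemma 3(d), while $1/q\ge j-5/4$. In both cases $F\le4/q-3/2$.

Fix a small constant $\eta>0$. Multiply the local coordinate and the loss by $E=(1-\eta)/q$. The guard zone becomes $[-E,0)$, with $E<j-1/4$. The stage ends at $(n-1)\nu E\ge F+1$. Use the following rule:

- send $[-E,0)$ to $i$;
- on $(0,A)$, use block $i$ translated by $i$;
- send $t\in[A,F)$ to $\lfloor t\rfloor+1$;
- let $0$ and all states of the stage from $F$ on be direct.

No step is longer than $nE$, so the rule is feasible.

Let $M(t)$ count the periods needed to reach a direct state, and let $\Lambda(t)=t+M(t)$. Then $M=j$ on the guard zone. By (8), the loss on the stage is

$$D_x(t)=t+(1-\eta)M(t)+O(\Delta)=(1-\eta)\Lambda(t)+\eta t+O(\Delta). \tag{13}$$

We have $\Lambda\ge1/4$ on the guard zone and $\Lambda\ge1$ for $t>0$. So (C) holds when $\eta$ is small.

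Consider a state sent to $u\in[i,F]$. The proofs of Lemma 3(b) and (c) for these targets apply unchanged, because $\Lambda\ge\Lambda(F)$ beyond $F$ and $[F,F+1)$ is sent to a single point. There are four kinds of deviation.

- Shirking shortens the step by at most one fifth, since $n\ge5$. By (c) and (13), it raises the loss by at least $(1-\eta)/5-\eta(E+F)-O(\Delta)$, which is positive for small $\eta$.
- A move to $t\in(u,u+1)$ is covered by (b). Either $[u,t]$ is sent to a single point, so that the loss has positive slope on it, or $M(t)\ge M(u)+1$.
- A move to $t\ge u+1$ within the stage raises the loss by at least $\eta-O(\Delta)$, by (b) and (13).
- Beyond the stage, (9) gives a loss of at least $nE-1-O(\Delta)$. The loss at $u$ is at most $F+O(\Delta)\le(n-1)E-1+O(\Delta)$.

None is profitable, so the strategy is an equilibrium.

**Step 8: Payoffs.** In each construction, from any initial state $x$, effort is full in all but boundedly many periods until the state passes $\bar x-1/\kappa$. After $t$ such periods, the state is $x+tnh+O(\Delta)$. The discounted payoff from this phase is thus a Riemann sum for the integral in (2), with $\bar x-1/\kappa$ in place of $\hat x$. The error is $O(\Delta)(1+e^{-x})$.

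Total effort afterwards is at most $1/\kappa$. Since $(1-\pi)(1+e^{-x})=1$ and $(1-\delta)/h=r/\lambda+O(\Delta)$, it follows that

$$\sup_\pi|v(\pi)-V(\pi;\hat\pi)|\le C\big(|\bar x-\hat x|+1/\kappa\big)+O(\Delta),$$

where $C$ depends only on the primitives. Choose $\bar x$ close to $\hat x$, then $\kappa$ large, and then $\Delta$ small. ■

### Proof of Theorem 2

Let $\mu=n-1\in\{1,2,3\}$, and suppose the theorem fails. Then there is a sequence of games with $\Delta\to0$, pure symmetric Markov equilibria, numbers $\varepsilon\downarrow0$ in $(0,1)$, and states $x^0$ such that $s(x^0)>0$ and $nb\le(1+\varepsilon)c$ on $[x^0,\infty)$.

**Step 1: Rescaling.** Let $\bar s=\sup_{x\ge x^0}s(x)$ and $U=\sqrt\varepsilon\,\bar s$. The set $\{x\ge x^0:s(x)>U\}$ is nonempty, and it is bounded by Lemma 2(ii). Choose $\tilde x$ in this set within $U/2$ of its supremum, and put $x^\dagger=T(\tilde x)-U$. Then $x^\dagger>m(\tilde x)>\tilde x+U$, so $s\le U$ on $[x^\dagger,\infty)$. Lemma 2(i) gives $s(x^\dagger)\ge U/n$.

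Move the origin to $x^\dagger$, and measure states and efforts in units of $U$. Then $s\le1$ on $[0,\infty)$, $s(0)\ge1/n$, and the capacity $h/U$ tends to infinity. Define

$$\phi(x)=\frac{\Psi(x^\dagger+Ux)-\Psi(x^\dagger)}{c(x^\dagger)U}-x .$$

From now on, a "state" means a bounded sequence of nonnegative states, one for each game. Assertions refer to all sufficiently late games, and we pass to subsequences freely. A quantity is *significant* if it is bounded below by a positive constant. We have five facts.

- **(F1)** $\phi(x)=\phi(T(x))+\mu s(x)+o(1)$.
- **(F2)** $\phi(y)\le\phi(T(x))+o(1)$ whenever $y\ge m(x)$.
- **(F3)** $\phi(x)-\phi(y)\le\theta(y-x)+o(1)$ whenever $y$ lies on the path from $x$.
- **(F4)** If $s(x)$ is significant, then $m(m(x))>T(x)$.
- **(F5)** If the whole path from $x$ stays in a fixed bounded set, then $\phi(x)-\phi(y)\le y-x+o(1)$ for $y\ge x$.

On bounded sets, $c/c(x^\dagger)\to1$ uniformly. Also $0\le(1-\delta)W/(c(x^\dagger)U)\le\sqrt\varepsilon$ by (6). Thus (F1) follows from (5), and (F2) from optimality. Summing (5) along the path and using $W\ge0$ gives (F3), however many steps there are.

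For (F4), let $y=m(x)$. Lemma 2(i) gives $s(y)\ge s(x)/n$. If $m(y)\le T(x)$, then (F1) and (F2) at $y$ give $\phi(y)\ge\phi(T(x))+\theta s(x)-o(1)$. This contradicts (F2) at $x$.

For (F5), (6) shows that $W$ at $x$ is $o(c(x^\dagger)U)$. Since $W\ge0$ and $b$ is decreasing, $\Psi$ falls by no more than this amount between $x$ and $y$.

**Step 2: Outstanding punishments.** A *landing point* is a state $z=T(x)$ with $x\ge0$. By (F2), $\phi\le\phi(z)+o(1)$ to the right of a landing point. Call $y$ *pending* at $z$ if $0\le y\le z\le m(y)$. Define the *floor* and the *depth* at a landing point by

$$\ell(z)=\inf_{y\text{ pending at }z}\big(y+\max\{\phi(y),\phi(z)\}\big),\qquad d(z)=z+\phi(z)-\ell(z).$$

The point $z$ is itself pending, and every pending $y$ has $y\ge z-\mu$. Hence $0\le d(z)\le\mu$. We need three properties.

*(a) If $s(y)$ is significant and $z'\in[m(y),T(y)]$ is a landing point, then $\ell(z')\le y+\phi(y)+o(1)$. In particular, $d(T(y))\ge s(y)-o(1)$.*

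By (F4), $m(y)$ is pending at $z'$. By (F2), both $\phi(m(y))$ and $\phi(z')$ are at most $\phi(T(y))+o(1)$. By (F1), $m(y)+\phi(T(y))=y+\phi(y)+o(1)$. Both claims follow.

*(b) If $d(z)$ is significant, there is a landing point $z^\sharp$, with $d(z)/\mu-o(1)\le z^\sharp-z\le n$, such that*

$$\phi(z)-\phi(z^\sharp)\ge d(z)-o(1),\qquad d(z^\sharp)\ge d(z)/\mu-o(1).$$

*Moreover, $\ell(z')\le\ell(z)+o(1)$ at every landing point $z'\in[z,z^\sharp]$, and the path from $z$ eventually passes beyond $z^\sharp$.*

Choose a pending $y$ that attains $\ell(z)$ up to $o(1)$, and let $z^\sharp=T(y)$. Then $\mu s(y)\ge z-y\ge d(z)-o(1)$. This gives the bounds on $z^\sharp-z$ and, by (a), the bound on $d(z^\sharp)$. By (F1),

$$\phi(z^\sharp)\le\phi(z)-d(z)-(m(y)-z)+o(1). \tag{14}$$

This gives the bound on $\phi(z^\sharp)$. If $z'\le m(y)$, then $y$ is still pending at $z'$; otherwise (a) applies. This gives the bound on $\ell(z')$. Finally, by (F2), inequality (14) also holds with $\phi(m(y))$ on the left. This would contradict (F5) if the path from $z$ never passed beyond $z^\sharp$.

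*(c) If $z\le z'\le T(z)$ are landing points, then $\ell(z')-\ell(z)\le d(z)+o(1)$.*

We must show that $\ell(z')\le z+\phi(z)+o(1)$. If $s(z)\to0$, use the pending state $z'$. If $z'\le m(z)$, use the pending state $z$. In the remaining case, apply (a).

**Step 3: The cost of raising the floor.** For $f\ge1$, let $\mathcal P(f)$ be the statement

$$\phi(z)-\phi(z')\ge f\,[\ell(z')-\ell(z)]-o(1)\quad\text{for all landing points } z\le z'\le T(z).$$

Assume $\mathcal P(f)$, and fix $\eta>0$ and a landing point $z_1$. As long as $d(z_i)\ge\eta$, let $z_{i+1}$ be the first point beyond $z_i^\sharp$ on the path from $z_i$. Each such round advances the state by at least $\eta/\mu-o(1)$ and at most $2n$.

By (b), the floor stays below $\ell(z_i)+o(1)$ until the last step of the round, and $\mathcal P(f)$ applies to that step. Hence, for every landing point $z''\in[z_i,z_{i+1}]$,

$$\phi(z_i)-\phi(z'')\ge f\,[\ell(z'')-\ell(z_i)]-o(1). \tag{15}$$

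Sum (15) over a bounded number of rounds. Using (F3) and $1/\theta-1=1/\mu$, we obtain

$$d(z_i)-d(z_1)\ge\Big(\frac1\mu-\frac1f\Big)\big[\phi(z_1)-\phi(z_i)\big]-o(1). \tag{16}$$

Now suppose that $f\le\mu$, that $d(z_1)$ is significant, and that $z'\ge z_1$ is a landing point. After boundedly many rounds, one of two things happens. Either $z'\in[z_i,z_{i+1}]$, and we sum (15). Or we reach $z_i\le z'$ with $d(z_i)<\eta$, and we use (16) together with $\phi(z')\le\phi(z_i)+o(1)$. Since $\eta$ is arbitrary,

$$\phi(z_1)-\phi(z')\ge\min\Big\{f\,[\ell(z')-\ell(z_1)],\ \frac{\mu f}{\mu-f}\,d(z_1)\Big\}-o(1). \tag{17}$$

When $f=\mu$, (16) excludes the second possibility for small $\eta$, and the second entry is read as $+\infty$.

**Step 4: Improving the bound.** Take landing points $z\le z'\le T(z)$, and let $u=\ell(z')-\ell(z)$. In proving any $\mathcal P(f)$ we may assume that $u$ is significant, because $\phi(z)-\phi(z')\ge-o(1)$. Then $d(z)\ge u-o(1)$ by (c), and $z'>z^\sharp$ by (b). Therefore

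$$\phi(z)-\phi(z')\ge u+\big[\phi(z^\sharp)-\phi(z')\big]-o(1).$$

The bracket is at least $-o(1)$, which proves $\mathcal P(1)$.

By (b), $\ell(z')-\ell(z^\sharp)\ge u-o(1)$ and $d(z^\sharp)\ge u/\mu-o(1)$. Applying (17) with $z_1=z^\sharp$ shows that, for $1\le f\le\mu$,

$$\mathcal P(f)\ \Longrightarrow\ \mathcal P\Big(1+\min\Big\{f,\ \frac f{\mu-f}\Big\}\Big).$$

Starting from $f=1$, this yields

$$\mu=1:\ 1\to2;\qquad \mu=2:\ 1\to2\to3;\qquad \mu=3:\ 1\to\tfrac32\to2\to3\to4 .$$

In each case, $\mathcal P(n)$ holds.

**Step 5: Contradiction.** Run the rounds of Step 3 with $f=n$, $\eta=1/(2n)$ and $z_1=T(0)$. By (a), $d(z_1)\ge1/n-o(1)$. The coefficient in (16) is now $1/(\mu n)>0$. By induction, $d(z_i)\ge1/n-o(1)$, so the rounds continue for any fixed number of repetitions. By (b), each round lowers $\phi$ by at least $1/n-o(1)$. Thus, for every fixed $i$, (16) gives

$$d(z_i)\ge\frac{i-1}{\mu n^2}-o(1).$$

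For large $i$, this contradicts $d\le\mu$. ■
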